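\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Mixing Time of the Dikin Walk: A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian Dikin walk samples from a polytope with $m$ constraints in
$\R^n$ in $O(mn)$ steps from a warm start. The heart of this result is that
steps taken from nearby points have nearly the same distribution. We prove
this by averaging a single pointwise inequality, with no concentration bounds
and no relative entropy. The proof shortens that of Sachdeva and Vishnoi
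(2016) and removes the logarithmic factor from their step size. It also gives
a matching lower bound, which shows that their $\eps$-closeness statement
needs an additional factor $\eps$ in the distance between the two points.

\medskip\noindent
\emph{Keywords:} Dikin walk, Polytopes, Sampling, Metropolis filter.
\end{abstract}

\section{Introduction}

Random walks have been the main tool for sampling from convex bodies since the
volume algorithm of Dyer, Frieze and Kannan~\cite{DFK}. When the body is a
polytope, its constraints can be used to fit each step to the nearby boundary.
Kannan and Narayanan~\cite{KN} did this with the ellipsoids of Dikin's interior
point method~\cite{Dikin}, and Narayanan~\cite{Nar} studied a version with
Gaussian steps. For $m$ constraints in $\R^n$, both walks mix in $O(mn)$ steps
from a warm start. A general theorem of Lov\'asz reduces this bound to a
comparison of single steps from nearby points.

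The simplest complete proof of that comparison known to us is due to Sachdeva
and Vishnoi~\cite{SV}. They compare two proposals using the relative entropy of
Gaussians and Pinsker's inequality. They control rejections using the convexity
of the volumetric barrier~\cite{Vaidya}, a bound on its gradient~\cite{VA},
sixth and eighth Gaussian moments, and the hypercontractive tail bound for
Gaussian polynomials~\cite{Janson}. Later work extends the analysis to other
metrics and targets~\cite{CDWY,KV,Kook}, and has reached $\widetilde O(n^2)$
mixing for weighted walks~\cite{CK,Lu}. Along the way, Kook~\cite{Kook}
shortened the estimate of the main cubic term by using the Gaussian Poincar\'e
inequality. Chen and Kook~\cite{CK} gave an argument that needs to control
rejections only at most points, at the price of extra logarithms. (The short
analysis of the uniform walk in~\cite{LLV} leaves out the condition that the
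reverse move be possible; see~\cite{Kook,CK}.)

We give a proof that uses none of these tools. Both the change in the
proposal's covariance and the rejection probability are expectations of the
same function. We bound that function by a polynomial expression and take its
mean. The only delicate term is a cubic, and it is handled by expanding
$(s+t)^3$.

\subsection{The Gaussian Dikin walk}

Let $K=\{x\in\R^n: a_i^\top x>b_i \text{ for all } i\in[m]\}$ be non-empty and
bounded. For $x\in K$, the Hessian of the log-barrier and its local norm are
\[
H(x):=\sum_{i=1}^m\frac{a_ia_i^\top}{(a_i^\top x-b_i)^2},
\qquad \norm{v}_x^2:=v^\top H(x)v .
\]
Fix $r>0$, put $h:=r/\sqrt n$, and let $g_x$ be the density of
$\N(x,h^2H(x)^{-1})$. At $x$, the walk proposes $z\sim g_x$. A proposal
$z\in K$ is accepted with probability $\min\{1,g_z(x)/g_x(z)\}$, and a proposal
outside $K$ is rejected. After a rejection the walk remains at $x$. We write
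$p_x$ for the law of the next point. The walk is reversible with respect to the
uniform distribution on $K$.

For probability measures, $\norm{\mu-\nu}_1:=2\sup_S|\mu(S)-\nu(S)|$. For
densities this is $\int|f-f'|=2\int(f-f')_+$, where $c_+:=\max\{c,0\}$. A norm
without a subscript is Euclidean.

\subsection{Cross-ratios, one-step distance, and mixing time}

For distinct $x,y\in K$, extend the segment $xy$ to a chord $pq$ of $K$, with
$x$ between $p$ and $y$. Their cross-ratio distance is
$\sigma(x,y):=\frac{\norm{x-y}\,\norm{p-q}}{\norm{p-x}\,\norm{q-y}}$, and
$\sigma(x,x):=0$. Lov\'asz's isoperimetric inequality for $\sigma$ and the
conductance bound of Lov\'asz and Simonovits give the following standard
criterion. As in~\cite{SV}, it is used only to pass from one step to the mixing
time.

\begin{theorem}[\cite{Lovasz,LS}]\label{thm:lovasz}
Take a walk on $K$ that is reversible with respect to the uniform distribution,
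and let $\Delta\in(0,1]$. Assume that its one-step laws satisfy
$\norm{p_x-p_y}_1\le1$ whenever $\sigma(x,y)\le\Delta$. Start the lazy walk,
which skips each step with probability $1/2$, from a density at most $W$ times
the uniform one. Then its total variation distance from uniform is at most
$1/4$ after $O(\Delta^{-2}\log(2W))$ steps.
\end{theorem}

A start is \emph{warm} if $W=O(1)$. Our main theorem says that, up to $O(r)$,
the laws $p_x$ and $p_y$ are as far apart as two translates of one Gaussian.
Define
\[
\psi(d):=\norm{\N(0,1)-\N(d,1)}_1
=\sqrt{2/\pi}\int_{-d/2}^{d/2}e^{-s^2/2}\,ds .
\]
Since $1-s^2/2\le e^{-s^2/2}\le1$, we have $\frac34d\le\psi(d)\le\frac45d$ for
$d\in[0,1]$.

\begin{theorem}\label{thm:main}
Let $r\le1/12$, and let $x,y\in K$ satisfy $\norm{x-y}_x=d\,r/\sqrt n$ with
$d\le1$. Then
\begin{equation}\label{eq:main}
\bigl|\,\norm{p_x-p_y}_1-\psi(d)\,\bigr|\le65r .
\end{equation}
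In particular, for every $\eps\in(0,1]$,
\begin{equation}\label{eq:eps}
r\le\frac{\eps}{400}\quad\text{and}\quad
\norm{x-y}_x\le\frac{\eps r}{\sqrt n}
\qquad\Longrightarrow\qquad \norm{p_x-p_y}_1\le\eps .
\end{equation}
\end{theorem}

For the mixing time, take $\eps=1$ and any constant $r\le1/400$. Since
$\norm{x-y}_x\le\sqrt m\,\sigma(x,y)$ (Lemma~\ref{lem:cross} in the appendix),
Theorem~\ref{thm:lovasz} applies with $\Delta=r/\sqrt{mn}$. Hence the lazy walk
mixes in $O(mn)$ steps from a warm start.

\paragraph{Relation to the statement in~\cite{SV}.}
Theorem~2 of~\cite{SV} (we follow the arXiv version) takes $\eps\le1/2$ and the
smaller step size $r\le\frac{\eps}{400}(\log\frac{200}{\eps})^{-3/2}$. It
asserts that $\norm{p_x-p_y}_1\le\eps$ for all $d\le1$, whereas
\eqref{eq:eps} asks for $d\le\eps$. \emph{This correction is necessary: the
statement as printed is false.} Indeed, \eqref{eq:main} applies throughout its
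range of parameters. Every polytope contains pairs with $d=1$, and for them
\[
\norm{p_x-p_y}_1\ge\tfrac34-\tfrac{65}{800}>\tfrac23>\eps .
\]
Reading $\norm{\cdot}_1$ as total variation would still leave a contradiction
for $\eps\le1/3$. The same lower bound shows that the conclusion of
\eqref{eq:eps} already fails at $d=2\eps$, so our radius is optimal within a
factor of two. The slip is in the last line of the proof of
\cite[Lemma~3]{SV}, where $c^2/r^2$ is bounded by $c^2$ although $r\le1$. It
does not affect their mixing bound, and the analogous estimate for the Vaidya
walk in~\cite{CDWY} does have the factor $\eps$.

\medskip
Theorem~\ref{thm:main} follows from two lemmas. In both, $r\le1/12$.

\begin{lemma}\label{lem:cov}
Let $x,y\in K$ with $\norm{x-y}_x\le h$, and let $\tilde g$ be the density of
$\N(y,h^2H(x)^{-1})$. Then $\norm{\tilde g-g_y}_1\le5r$.
\end{lemma}

\begin{lemma}\label{lem:filter}
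At every $x\in K$, the proposal is rejected with probability at most $15r$.
Consequently, $\norm{p_x-g_x}_1\le30r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Gaussians $g_x$ and $\tilde g$ have the same covariance, and their means
are $d$ standard deviations apart. Thus $\norm{g_x-\tilde g}_1=\psi(d)$. By the
triangle inequality, the left side of \eqref{eq:main} is at most
\[
\norm{p_x-g_x}_1+\norm{\tilde g-g_y}_1+\norm{g_y-p_y}_1\le30r+5r+30r .
\]
This implies \eqref{eq:eps}, because $\frac45+\frac{65}{400}<1$.
\end{proof}

Changing the center and the shape of a proposal separately is a familiar
device; see, e.g.,~\cite{LLV}. The normalization below, and the splitting of
the change in the local norm into a cubic term and a quartic remainder, come
from~\cite{SV}.

\section{Comparing Gaussians with a common center}

The walk and the local norms are invariant under invertible affine maps and
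under positive rescaling of the constraints. In proving either lemma we may
therefore assume that $x=0$, $H(0)=I$, and $b_i=-1$ for all $i$. Then
\[
H(v)=\sum_i\frac{a_ia_i^\top}{(1+a_i^\top v)^2},
\qquad \sum_ia_ia_i^\top=I .
\]
The matrix $A$ with rows $a_i^\top$ has orthonormal columns, so
$\norm{Av}=\norm v$ and $\norm{A^\top c}\le\norm c$ for all $v\in\R^n$ and
$c\in\R^m$. The numbers $\ell_i:=\norm{a_i}^2$ are thus at most $1$ and sum to
$n$, which gives $\norm\ell\le\sqrt n$.

Let $\varphi_v$ be the density of $\N(0,H(v)^{-1})$ for $v\in K$, and let
$\varphi_v:=0$ for $v\notin K$. Both lemmas concern the function
\[
D(v,w):=\Bigl(1-\frac{\varphi_v(w)}{\varphi_0(w)}\Bigr)_+\in[0,1].
\]
For a standard Gaussian $w$, Lemma~\ref{lem:cov} is a bound on $\E D(y,w)$, and
Lemma~\ref{lem:filter} is a bound on $\E D(hw,w)$.

\begin{proposition}\label{prop:point}
Let $v,w\in\R^n$, $u=Av$ and $t=Aw$. If $u_i\ge-1/2$ for all $i$, then
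\[
D(v,w)\le\Bigl|\sum_iu_i(t_i^2-\ell_i)\Bigr|+4\sum_iu_i^2t_i^2 .
\]
\end{proposition}

\begin{proof}
If $e$ is a unit eigenvector of $H(v)$, its eigenvalue is
$\lambda=\sum_i(a_i^\top e)^2(1+u_i)^{-2}$. The weights $(a_i^\top e)^2$ sum to
$1$, so concavity of the logarithm gives
\[
\tfrac12\log\lambda\ge-\sum_i(a_i^\top e)^2\log(1+u_i)
\ge-\sum_i(a_i^\top e)^2u_i .
\]
Summing over an orthonormal eigenbasis, we get
\begin{equation}\label{eq:det}
\tfrac12\log\det H(v)\ge-\sum_i\ell_iu_i .
\end{equation}
Next, $(1+s)^{-2}\le1-2s+8s^2$ for $s\ge-1/2$, since
$(1+s)^2(1-2s+8s^2)=1+s^2(1+2s)(5+4s)$. Therefore
\begin{align*}
\log\frac{\varphi_v(w)}{\varphi_0(w)}
&=\tfrac12\log\det H(v)-\tfrac12\sum_it_i^2\bigl((1+u_i)^{-2}-1\bigr)\\
&\ge\sum_iu_i(t_i^2-\ell_i)-4\sum_iu_i^2t_i^2 .
\end{align*}
The claim follows from $1-\rho\le-\log\rho$ for $\rho>0$.
\end{proof}

Inequality \eqref{eq:det} is known. It is the tangent-plane bound for Vaidya's
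volumetric barrier~\cite{Vaidya}, and the concavity step is the determinant
inequality behind Ball's geometric Brascamp--Lieb inequality~\cite{Ball}.

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $w\sim\N(0,I)$, $t=Aw$ and $u=Ay$. Then $\norm u\le h\le1/2$, so
Proposition~\ref{prop:point} applies. Since $\E t_i^2=\ell_i$, we have
$\E|t_i^2-\ell_i|\le2\ell_i$, and hence
\[
\E D(y,w)\le2\sum_i|u_i|\ell_i+4\sum_iu_i^2\ell_i
\le2h\sqrt n+4h^2\le2r+4r^2 .
\]
The substitution $z=y+hw$ now gives
$\norm{\tilde g-g_y}_1=\norm{\varphi_0-\varphi_y}_1=2\E D(y,w)\le5r$.
\end{proof}

\section{The rejection probability of the Metropolis filter}

We keep the normalization, and let $w\sim\N(0,I)$ and $t=Aw$. For fixed
$c\in\R^m$, the variable $c^\top t$ is a centered Gaussian with standard
deviation $\norm{A^\top c}\le\norm c$. In particular $t_i\sim\N(0,\ell_i)$.
Thus
\begin{equation}\label{eq:mom}
\E|c^\top t|\le\norm c,
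\qquad \E\sum_it_i^4=3\norm\ell^2\le3n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The proposal is $z=hw$. If $z\in K$, then
$g_z(0)/g_0(z)=\varphi_z(w)/\varphi_0(w)$, because $\varphi_z$ is even. So,
given $w$, the probability of rejection is $D(hw,w)$, and this remains true
when $z\notin K$. For \emph{every} $w$,
\begin{equation}\label{eq:rej}
D(hw,w)\le h\Bigl|\sum_it_i^3\Bigr|+h\,|\ell^\top t|+4h^2\sum_it_i^4 .
\end{equation}
Indeed, if $ht_i\ge-1/2$ for all $i$, this follows from
Proposition~\ref{prop:point} with $u=ht$. Otherwise the last term alone exceeds
$1/(4h^2)\ge1$.

Take expectations in \eqref{eq:rej}, using Proposition~\ref{prop:cubic} below
for the first term and \eqref{eq:mom} for the other two. This gives
\[
\E D(hw,w)\le13h\sqrt n+h\sqrt n+12h^2n=14r+12r^2\le15r .
\]
The next point equals the proposal unless there is a rejection, so
$\norm{p_x-g_x}_1\le30r$.
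\end{proof}

\begin{proposition}\label{prop:cubic}
$\E\bigl|\sum_it_i^3\bigr|\le13\sqrt n$.
\end{proposition}

\begin{proof}
Call this finite expectation $M$, and let $s$ be an independent copy of $t$.
The vector $s+t$ has the same law as $\sqrt2\,t$. Expanding the cubes, and
using the symmetry between $s$ and $t$, we get
\[
2\sqrt2\,M=\E\Bigl|\sum_i(s_i+t_i)^3\Bigr|
\le2M+6\E\Bigl|\sum_is_i^2t_i\Bigr| .
\]
Condition on $s$ and apply \eqref{eq:mom} with $c_i=s_i^2$. The last
expectation is then at most $\E\bigl[(\sum_is_i^4)^{1/2}\bigr]\le\sqrt{3n}$.
Hence $M\le6\sqrt{3n}/(2\sqrt2-2)<13\sqrt n$.
\end{proof}

Making a polynomial linear in an independent copy of its argument is the
classical idea of decoupling~\cite{dlPG,OZ}. Here no decoupling theorem is
needed, because $2\sqrt2>2$ lets us absorb the two pure cubes.

\appendix
\section{The local norm and the cross-ratio distance}

We include the short proof of the comparison used to deduce the mixing time.

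\begin{lemma}[\cite{KN}]\label{lem:cross}
For all $x,y\in K$, $\norm{x-y}_x\le\sqrt m\,\sigma(x,y)$.
\end{lemma}

\begin{proof}
Assume $x\ne y$, and let $pq$ be their chord. Each slack $a_i^\top z-b_i$ is
affine in $z$ and non-negative at $p$ and $q$. Its slope along the chord is
therefore at most $(a_i^\top x-b_i)/\min\{\norm{p-x},\norm{q-x}\}$ in absolute
value. Thus
\[
\frac{|a_i^\top(x-y)|}{a_i^\top x-b_i}
\le\frac{\norm{x-y}}{\min\{\norm{p-x},\norm{q-x}\}}
\le\frac{\norm{x-y}}{\min\{\norm{p-x},\norm{q-y}\}}
\le\sigma(x,y),
\]
where the last step uses $\norm{p-q}\ge\max\{\norm{p-x},\norm{q-y}\}$. Square
and sum over $i$.
\end{proof}

\end{document}
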